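# A SHORT PROOF OF ADAPTIVE OPTIMALITY FOR THE MINIMIZER OF A MULTIVARIATE ADDITIVE CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The accuracy with which the minimizer of a convex regression function can be located depends on how flat the function is there. Working in the local minimax framework of Cai and Low (2015), Cai, Chen and Zhu (2024) determined this accuracy for each univariate convex function. The manuscript of Ran Chen, cited as [C], treats additive convex functions of $s$ variables. Its main theorem gives an estimator and a confidence hypercube that attain function-specific benchmarks with constants independent of $s$. We give a short, self-contained proof.

The white noise model is

$$\mathrm dY(\mathbf t)=\mathbf f(\mathbf t)\,\mathrm d\mathbf t+\varepsilon\,\mathrm d\mathbf W(\mathbf t),\qquad \mathbf f(\mathbf t)=f_0+\sum_{k=1}^s f_k(t_k),\qquad \mathbf t\in[0,1]^s,$$

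where $\mathbf W$ is a Brownian sheet and $f_0$ is a constant. Each $f_k$ has integral zero and belongs to $\mathcal F$, the convex functions on $[0,1]$ with a unique minimizer. Write $\mathcal F_s$ for the class of such $\mathbf f$, and $Z(\cdot)$, $M(\cdot)$ for the minimizer and the minimum.

### 1.1. Benchmarks

For $f\in\mathcal F$ and $a>0$, define $\rho_m(a;f)>0$ by $\|(M(f)+\rho_m(a;f)-f)_+\|=a$, and let

$$\rho_z(a;f)=\sup\{|t-Z(f)|: f(t)\le M(f)+\rho_m(a;f)\}.$$

The benchmarks of [C] are

$$\beta(\mathbf f)=\sum_k\rho_z(\varepsilon;f_k)^2,\quad \Gamma_1(\mathbf f;\alpha)=\sum_k\rho_z(z_\alpha\varepsilon;f_k)^2,\quad \Gamma_2(\mathbf f;\alpha)=\sum_k\rho_z(z_{\alpha/s}\varepsilon;f_k)^2 .$$

The main theorem ([C], Theorems 3.4 and 3.5; Theorem 3.3 below) bounds the squared error risk by $C\beta(\mathbf f)$, and the expected squared diameter at level $1-\alpha$ by $C\Gamma_2(\mathbf f;\alpha)$, at every $\mathbf f\in\mathcal F_s$.

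### 1.2. Adaptive Procedures and the Idea of the Proof

Compare the integrals of the data over two adjacent intervals of length $h$, placed on one side of the minimizer and within $O(h)$ of it. After standardization, the signal grows at least like $h^{3/2}$. The noise in all such comparisons is at most $h^{1/2}$ times a single Brownian supremum. So there is one random radius, of the order of $\rho_z$, above which every comparison is correct and significant (Lemma 6.3). The bounds on error and diameter then hold path by path.

In [C], the risk bound is obtained by rerunning the univariate proof of Cai, Chen and Zhu with squared loss. The diameter bound sums Gaussian tails over the levels at which localization can fail, introduces an oracle stopping level, and imports a scaling inequality for $\rho_z$. Lemma 6.3 replaces all of these steps and applies to Chen's own procedures. It also shows that localization and stopping can be dropped, since a direct pairwise comparison rule attains the same bounds.

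We also give direct proofs of the non-adaptivity result and of the white noise lower bounds that justify the benchmarks. For regression we derive upper bounds from the white noise result, using procedures different from those of [C]. The discretization term in Theorem 4.5 of [C] is too small as printed; we give a counterexample and prove a corrected bound. We do not revisit the remaining results of [C], such as the characterization of the modulus of continuity and the regression lower bounds.

### 1.3. Related Literature

The closest works are [C] and Cai, Chen and Zhu (2024). From them come the benchmarks, the projections, the dyadic procedure and its coverage argument, the slope bound of Lemma 6.1, the tilted alternatives and lower bound strategy of Section 6.3, and the use of extrapolated secants between grid points. Whatever we need from these is proved here.

Dominating a noise process at all scales by one random variable is a familiar device in M-estimation (Kim and Pollard, 1990). Our comparison estimator is a one-dimensional version of estimation by pairwise tests (Birgé, 2006). Confidence sets obtained by testing against an independent pilot estimate appear in Wasserman, Ramdas and Balakrishnan (2020) and Takatsu and Kuchibhotla (2025), and for a discrete argmin in Kim and Ramdas (2025). Passing from regression to white noise by adding noise is in the spirit of Brown and Low (1996). For asymptotic inference by convex least squares see Deng, Han and Sen (2020), and for sequential designs see Carpentier et al. (2026).

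### 1.4. Organization of the Paper

Section 2 states non-adaptivity. Section 3 contains the lower bounds, the procedures and the main theorem. Section 4 treats regression, Section 5 is a discussion, and Section 6 gives the proofs. **The whole proof of the main theorem is Lemma 6.1 and Section 6.4.**

### 1.5. Notation

We write $\Phi$ for the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\|\cdot\|$ for the Euclidean or $L_2$ norm. A hypercube is a product of intervals $CI=\prod_kCI_k$, and $\operatorname{diag}(CI)^2=\sum_k|CI_k|^2$. The class $\mathcal I_\alpha(\mathcal S)$ consists of the confidence hypercubes with coverage at least $1-\alpha$ on $\mathcal S$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

## 2. Local Minimax Rates and Nonadaptivity

The two-point benchmarks are

$$R(\varepsilon;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s}\inf_{\hat Z}\max_{\mathbf h\in\{\mathbf f,\mathbf g\}}\mathbb E_{\mathbf h}\|\hat Z-Z(\mathbf h)\|^2,$$

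$$L_\alpha(\varepsilon;\mathbf f)=\sup_{\mathbf g\in\mathcal F_s}\inf_{CI\in\mathcal I_\alpha(\{\mathbf f,\mathbf g\})}\max_{\mathbf h\in\{\mathbf f,\mathbf g\}}\mathbb E_{\mathbf h}\operatorname{diag}(CI)^2 .$$

No procedure attains them with a dimension-free constant, which is the reason for using $\beta$ and $\Gamma_2$.

**Theorem 2.1** (Nonadaptivity; [C], Corollary 2.1). *For $0<\alpha<0.3$ there is $c_\alpha>0$, depending only on $\alpha$, such that*

$$\inf_{\hat Z}\sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2}{R(\varepsilon;\mathbf f)}\ge cs^{2/3},\qquad \inf_{CI\in\mathcal I_\alpha(\mathcal F_s)}\sup_{\mathbf f\in\mathcal F_s}\frac{\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2}{L_\alpha(\varepsilon;\mathbf f)}\ge c_\alpha s^{2/3}.$$

## 3. Separable Methods, Local Characterization and Adaptive Optimal Procedures

### 3.1. Projection Representation

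The marginal process $X_k(t)=\int_{\{t_k\le t\}}\mathrm dY$ satisfies

$$\mathrm dX_k=(f_0+f_k)\,\mathrm dt+\varepsilon\,\mathrm dW_k$$

for a standard Brownian motion $W_k$. The $k$th projection is $\boldsymbol\pi_k(Y)(t)=X_k(t)-tX_k(1)$, and its law depends only on $f_k$. The projections are independent, because the functions $\mathbb 1\{t_k\le t\}-t$ belonging to different axes are orthogonal.

A procedure is *separable* if its $k$th coordinate uses only $\boldsymbol\pi_k(Y)$ and auxiliary randomness that is independent across axes. Any statistic of $X_k$ that is unchanged by adding a linear function to $X_k$ is a function of $\boldsymbol\pi_k(Y)$.

### 3.2. Lower Bounds

**Theorem 3.1** (Penalty for Superefficiency; [C], Theorem 3.1). *There is an absolute $\gamma_0>0$ with the following property. If $\hat Z$ is separable, $0<\gamma<\gamma_0$, and $\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le\gamma\beta(\mathbf f)$ for some $\mathbf f\in\mathcal F_s$, then some $\mathbf g\in\mathcal F_s$ satisfies*

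$$\mathbb E_{\mathbf g}\|\hat Z-Z(\mathbf g)\|^2\ge c\,(\log(1/\gamma))^{2/3}\beta(\mathbf g).$$

**Theorem 3.2** (Confidence Hypercubes; [C], Theorem 3.3). *Let $0<\alpha\le0.2$ and let $CI\in\mathcal I_\alpha(\mathcal F_s)$ be separable. Then $\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2\ge0.3\,\Gamma_1(\mathbf f;\alpha)$ for every $\mathbf f\in\mathcal F_s$. Moreover, for some $\mathbf f\in\mathcal F_s$,*

$$\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2\ge\tfrac1{20}\Gamma_2(\mathbf f;\alpha)=\tfrac1{20}(z_{\alpha/s}/z_\alpha)^{4/3}\,\Gamma_1(\mathbf f;\alpha).$$

### 3.3. Adaptive Separable Procedures

Consider a univariate process $\mathrm dX=f\,\mathrm dt+\eta\,\mathrm dW$ on $[0,N]$ and a threshold $\lambda$. For $h\ne0$ with $u,u+2h\in[0,N]$, define the contrast

$$S(u,h)=\operatorname{sgn}(h)\,\frac{X(u+2h)-2X(u+h)+X(u)}{\eta\sqrt{2|h|}}.$$

Lay two blocks of length $|h|$ from $u$ in the direction of $h$. Then $S(u,h)$ is the integral of $\mathrm dX$ over the second block minus that over the first, scaled to unit variance.

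Primes will mark quantities computed from independent copies $X',X''$, which have drift $f$ and a larger noise level. We describe two constructions.

#### 3.3.1. Pairwise Comparison

For $x\neq y$ put $T(x,y)=S(x+h,h)$ with $h=(y-x)/4$. This compares the two middle quarters of the segment from $x$ to $y$, and $T(y,x)=-T(x,y)$. Let

$$K_\lambda(x)=\text{the closed convex hull of }\{x\}\cup\{y\neq x:T(x,y)\le\lambda\}.$$

Its endpoints are measurable, since $T$ is continuous off the diagonal. By antisymmetry, $y\in K_0(x)$ or $x\in K_0(y)$, so any two of the intervals $K_0(x)$ meet. Consequently

$$\hat Z=\sup_{x\in\mathbb Q\cap[0,N]}\min K_0(x)$$

lies in $K_0(x)$ for every rational $x$. This is the estimator.

For inference, take an independent Brownian motion $B$ and form $X'=X+\eta B$ and $X''=X-\eta B$. These are independent copies with noise level $\sqrt2\eta$. The confidence interval is $CI=K''_\lambda(\hat Z')$.

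#### 3.3.2. Localization and Stopping

This is the construction of [C], Section 3.3. With two auxiliary Brownian motions, let $X',X''=X+\eta(B_1\pm\sqrt3B_2)/\sqrt2$. These are independent copies with noise level $\sqrt3\eta$. The copies in [C] differ from them only by linear functions, which have no effect on the procedure.

Level $j$ divides $[0,N]$ into blocks $1,\dots,2^j$ of length $m_j=N2^{-j}$. Set $\hat i_0=1$. Among the existing blocks numbered $2\hat i_{j-1}-2,\dots,2\hat i_{j-1}+1$, let $\hat i_j$ have the smallest integral of $\mathrm dX'$. Let $\hat j$ be the first level at which

$$S''((\hat i_j+4)m_j,\,m_j)\le\lambda\quad\text{or}\quad S''((\hat i_j-5)m_j,\,-m_j)\le\lambda,\tag{3.1}$$

where undefined contrasts are ignored.

The estimator is the midpoint of the block selected at level $\hat j$. The interval consists of the block selected at level $\hat j-1$ and six blocks on each side, intersected with $[0,N]$. If $\hat j=\infty$, both outputs are the limit of the selected midpoints.

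#### 3.3.3. Estimation and Inference

Apply either construction to each $X_k$, with $N=1$ and $\eta=\varepsilon$. Use $\lambda=2$ for $\hat Z=(\hat Z_1,\dots,\hat Z_s)$ and $\lambda=z_{\alpha/s}$ for $CI=\prod_kCI_k$. These procedures are separable. The second construction gives those defined by (3.20) and (3.22) of [C].

### 3.4. Statistical Optimality

**Theorem 3.3** (Main Theorem; [C], Theorems 3.4 and 3.5). *For either construction, $CI\in\mathcal I_\alpha(\mathcal F_s)$. For all $\mathbf f\in\mathcal F_s$ and $0<\alpha\le0.3$,*

$$\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le C\beta(\mathbf f),\qquad \mathbb E_{\mathbf f}\operatorname{diag}(CI)^2\le C\,\Gamma_2(\mathbf f;\alpha).$$

## 4. Nonparametric Regression

Now we observe $y_{\mathbf i}=\mathbf f(\mathbf i/n)+\sigma\xi_{\mathbf i}$ for $\mathbf i\in\{0,\dots,n\}^s$, with independent standard normal errors and known $\sigma$.

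### 4.1. Local Characterization

Put $\varepsilon_n=\sigma(n+1)^{-s/2}$ and $\varphi(a;f)^2=\rho_z(a;f)^2\,(1\wedge n\rho_z(a;f))$. The benchmarks of [C] are

$$\psi(\mathbf f)=\sum_k\varphi(\varepsilon_n;f_k)^2,\qquad\Psi_2(\mathbf f;\alpha)=\sum_k\varphi(z_{\alpha/s}\varepsilon_n;f_k)^2.$$

With $\mathbf g,\mathbf g'$ ranging over the members of $\mathcal F_s$ that agree with $\mathbf f$ on the grid, let

$$\mathfrak D(\mathbf f;n)=\sup_{\mathbf g}\|Z(\mathbf g)-Z(\mathbf f)\|^2,\qquad\mathfrak D^*(\mathbf f;n)=\sup_{\mathbf g,\mathbf g'}\|Z(\mathbf g)-Z(\mathbf g')\|^2.$$

The first is the discretization error (4.7) of [C]. By the triangle inequality, $\mathfrak D\le\mathfrak D^*\le4\mathfrak D$.

### 4.2. Separable Adaptive Procedures

Fix an axis $k$ and rescale it to $[0,n]$. The outputs are divided by $n$ at the end. The averages $\bar y_j$ over the slices $\{i_k=j\}$ are independent $N(F(j),\tau^2)$ variables, where $F(t)=f_k(t/n)+\text{const}$ and $\tau=\varepsilon_n\sqrt{n+1}$. Our procedures use only the centered vector of these averages and auxiliary randomness, so they are separable in the sense of [C].

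Linear interpolation $\mathcal A:\mathbb R^{n+1}\to L_2[0,n]$ is a contraction, by Jensen's inequality. With an independent Brownian motion $B$, we may therefore form

$$X(t)=\int_0^t\mathcal A\bar y+\tau\int_0^n(I-\mathcal A\mathcal A^*)^{1/2}\mathbb 1_{[0,t]}\,\mathrm dB .$$

The covariance of this process is $\tau^2(t\wedge t')$. Hence $\mathrm dX=\bar F\,\mathrm dt+\tau\,\mathrm dW$, where $\bar F$ is the piecewise linear interpolant of $F$, which is convex. Apply either construction of Section 3.3 to $X$.

*Estimation.* Let $\tilde Z$ be the white noise estimator, with $\lambda=2$. Output the index $j$ minimizing $\bar y_j$ subject to $|j-\tilde Z|\le30$.

*Inference.* Let $K$ be the white noise interval, with $\lambda=z_{\alpha/(5s)}$. Put $\hat d_j=\bar y_{j+1}-\bar y_j$ and $w=3\tau\lambda$. For $j\in\{0,\dots,n-1\}$ and $t\in[0,1]$, retain the pair $(j,t)$ if $j+t$ is within distance $1$ of $K$ and

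$$\hat d_{j-1}\le w,\qquad-\hat d_{j+1}\le w,\qquad t\hat d_{j-1}-\hat d_j\le w,\qquad\hat d_j-(1-t)\hat d_{j+1}\le w.\tag{4.1}$$

Inequalities involving $\hat d_{-1}$ or $\hat d_n$ are omitted. Output the closed convex hull of the retained points $j+t$, or $\{0\}$ if there are none.

### 4.3. Statistical Optimality

**Theorem 4.1** (Compare [C], Theorems 4.4 and 4.5). *For $0<\alpha\le0.3$, the resulting hypercube has coverage at least $1-\alpha$ on $\mathcal F_s$. For all $\mathbf f\in\mathcal F_s$,*

$$\mathbb E_{\mathbf f}\|\hat Z-Z(\mathbf f)\|^2\le C\psi(\mathbf f)+2\mathfrak D(\mathbf f;n),\qquad\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2\le C\Psi_2(\mathbf f;\alpha)+9\mathfrak D^*(\mathbf f;n).$$

Theorem 4.5 of [C] has $9\mathfrak D$ in place of $9\mathfrak D^*$. The step preceding (6.198) there uses $\mathfrak D\ge n^{-2}$ when two grid points tie for the minimum. That inequality holds for $\mathfrak D^*$ but can fail for $\mathfrak D$, and the statement itself has to change.

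**Proposition 4.1.** *Let $s=1$, $n=5$ and $0<\alpha\le0.3$. No interval with coverage $1-\alpha$ on $\mathcal F$ satisfies $\mathbb E_f|CI|^2\le C\Psi_2(f;\alpha)+9\mathfrak D(f;n)$ for all $f\in\mathcal F$, whatever the value of $C$.*

## 5. Discussion

In the white noise upper bounds, convexity enters only through monotonicity on each side of the minimizer and a lower bound on the slope outside a neighborhood of it. The pairwise estimator needs neither auxiliary randomization nor knowledge of $\varepsilon$, because it uses only the signs of the contrasts. It does involve a continuum of comparisons, so Chen's dyadic construction remains the natural one for computation. We have not optimized the constants $C$.

## 6. Proof

### 6.1. Notation and a Slope Bound

Call a convex function $f$ *$(b,\kappa)$-steep* at a minimizer $z$ if

$$f(t')-f(t)\ge\kappa|t'-t|\quad\text{whenever } z+b\le t<t'\ \text{ or }\ t'<t\le z-b.$$

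**Lemma 6.1.** *Let $f\in\mathcal F$, $\rho=\rho_z(a;f)$ and $m=\rho_m(a;f)$. Then $f$ is $(\rho,m/\rho)$-steep at $z=Z(f)$, and $m/\rho\ge a/\sqrt{2\rho^3}$.*

*Proof.* If $z\pm\rho$ lies in $(0,1)$, continuity there gives $f(z\pm\rho)\ge M(f)+m$. Steepness follows by convexity. The function $(M(f)+m-f)_+$ is at most $m$ and vanishes outside $[z-\rho,z+\rho]$, so $a^2\le2\rho m^2$. ∎

For the lower bounds we use the standard fact that, when $\|\mathbf f-\mathbf g\|=v\varepsilon$, testing $\mathbf f$ against $\mathbf g$ is equivalent to testing $N(0,1)$ against $N(v,1)$. Thus the likelihood ratio test has both errors equal to $\Phi(-v/2)$, and the total variation distance is $2\Phi(v/2)-1$. By the Neyman–Pearson lemma, every event $E$ satisfies

$$P_{\mathbf f}(E)\le\zeta\ \text{ and }\ v\le z_\zeta\quad\Longrightarrow\quad P_{\mathbf g}(E)\le\tfrac12.\tag{6.1}$$

### 6.2. Proof of Theorem 2.1

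Linear functions suffice. For $\theta\in\{0,1\}^s$ let

$$\mathbf f_\theta(\mathbf t)=\varepsilon\sum_k(1-2\theta_k)(t_k-\tfrac12),\qquad\text{so that } Z(\mathbf f_\theta)=\theta.$$

Flipping $\theta_k$ moves the function by $\varepsilon/\sqrt3$, and so moves the law by less than $1/4$ in total variation. Since $x^2+(1-x)^2\ge1/2$, the risks of $\hat Z_k$ at two such neighbors sum to at least $3/8$. Averaging over $\theta$, every estimator has risk at least $3s/16$ at some $\mathbf f_\theta$.

Similarly, under any $\mathbf f_\theta$, the interval $CI_k$ contains both $0$ and $1$ with probability at least $3/4-2\alpha$. Hence $\mathbb E\operatorname{diag}(CI)^2\ge0.15s$.

It remains to bound the benchmarks at $\mathbf f=\mathbf f_\theta$. Take $\mathbf g\in\mathcal F_s$, and put $v=\|\mathbf f-\mathbf g\|/\varepsilon$ and $d_k=|Z(g_k)-\theta_k|$. Between their minimizers, $f_k$ and $g_k$ are monotone in opposite directions. Their covariance under the uniform law on that segment is therefore nonpositive, and the variance of $f_k-g_k$ is at least that of $f_k$. This gives $\|f_k-g_k\|^2\ge\varepsilon^2d_k^3/12$. By Hölder's inequality and orthogonality of the components,

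$$\|Z(\mathbf g)-\theta\|^2\le s^{1/3}\Big(\sum_kd_k^3\Big)^{2/3}\le s^{1/3}(12v^2)^{2/3}.$$

Choosing between the two minimizers by the likelihood ratio test shows that

$$R(\varepsilon;\mathbf f)\le s^{1/3}\sup_{v\ge0}(12v^2)^{2/3}\Phi(-v/2)\le Cs^{1/3}.$$

For inference, report the chosen point if $v\ge2z_\alpha$, and otherwise the hypercube spanned by both minimizers. This gives $L_\alpha(\varepsilon;\mathbf f)\le(48z_\alpha^2)^{2/3}s^{1/3}$. ∎

### 6.3. Proof of Theorems 3.1 and 3.2

**Lemma 6.2.** *Let $f\in\mathcal F$, $\rho=\rho_z(a;f)$ and $0<\delta\le1/2$. There is $g\in\mathcal F$ with $\int g=\int f$ and*

$$\|g-f\|\le a,\qquad|Z(g)-Z(f)|\ge(1-\delta)\rho,\qquad\rho_z(\varepsilon;g)^3\le24\Big(\frac{\varepsilon}{\delta a}\Big)^2\rho^3.$$

*Proof.* Removing jumps at the endpoints changes none of these quantities, so take $f$ continuous. Write $z=Z(f)$ and $m=\rho_m(a;f)$. By a shift and a reflection, assume $f(z)=0$, $z+\rho\le1$ and $f(z+\rho)\le m$. Put

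$$\kappa=\frac{\delta m}{2\rho},\qquad\ell(t)=m-\kappa(t-z+\rho),\qquad g=f\vee\ell.$$

Lemma 6.1 gives $\ell\le f\vee m$, so $\|g-f\|\le a$.

Let $t^*$ be the first point of $[z,1]$ at which $f\ge\ell$, or $1$ if there is none. Then $t^*\le z+\rho$. Also $t^*\ge z+(1-\delta)\rho$, because $f\le(1-\delta)m<\ell$ on $[z,z+(1-\delta)\rho]$. Beyond $t^*$ the slope of $f$ is at least $(1-\delta)m/\rho\ge\kappa$. Hence $g(t)-g(t^*)\ge\kappa|t-t^*|$ for all $t$.

It follows that $m'=\rho_m(\varepsilon;g)$ and $\rho'=\rho_z(\varepsilon;g)$ satisfy $m'\ge\kappa\rho'$. By convexity, $(M(g)+m'-g)_+$ dominates a triangle of height $m'$ and base $\rho'$, so $\varepsilon^2\ge\kappa^2\rho'^3/3$. Now use $\kappa^2\ge\delta^2a^2/(8\rho^3)$. Finally subtract $\int(g-f)$ from $g$, which can only reduce $\|g-f\|$. ∎

*Proof of Theorem 3.1.* Put $\rho_k=\rho_z(\varepsilon;f_k)$. Let $I$ be the set of axes on which the risk at $\mathbf f$ is at most $\sqrt\gamma\rho_k^2$. Then $\sum_{k\notin I}\rho_k^2\le\sqrt\gamma\beta(\mathbf f)$. Take $\gamma_0$ so small that $\Lambda=z_{16\sqrt\gamma}\ge1$, and set

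$$r_k=\rho_z(\Lambda\varepsilon;f_k)\ge\rho_k,\qquad U=\sum_{k\in I}r_k^2\ge\beta(\mathbf f)/2.$$

Form $\mathbf g$ by applying Lemma 6.2, with $a=\Lambda\varepsilon$ and $\delta=1/2$, on each axis in $I$.

For $k\in I$, Markov's inequality gives $P_{\mathbf f}(|\hat Z_k-Z(f_k)|\ge r_k/4)\le16\sqrt\gamma$. By separability only the $k$th component affects this event, so (6.1) bounds its probability under $\mathbf g$ by $1/2$. The risk at $\mathbf g$ is thus at least $U/32$. On the other hand,

$$\beta(\mathbf g)\le(C\Lambda^{-4/3}+2\sqrt\gamma)U\le C(\log(1/\gamma))^{-2/3}U.\qquad∎$$

*Proof of Theorem 3.2.* Let $\alpha_k\le\alpha$ be the supremum of the noncoverage probability of $CI_k$, and let $\zeta\in[\alpha_k,\alpha]$ be positive. Change the $k$th component by Lemma 6.2 with $a=z_\zeta\varepsilon$. By (6.1) with the two functions exchanged, $CI_k$ contains both minimizers with $P_{\mathbf f}$-probability at least $1/2-\zeta$. Letting $\delta\to0$ gives

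$$\mathbb E_{\mathbf f}|CI_k|^2\ge0.3\,\rho_z(z_\zeta\varepsilon;f_k)^2.\tag{6.2}$$

The choice $\zeta=\alpha$ proves the first claim.

Independence gives $\prod_k(1-\alpha_k)\ge1-\alpha$, hence $\sum_k\alpha_k\le2\alpha$. So at least $s/2$ axes have $\alpha_k\le\zeta:=\alpha\wedge(4\alpha/s)$. The ratio $\Phi(-2x)/\Phi(-x)$ decreases on $x>0$ and is below $1/4$ at $z_{0.2}$. Therefore $z_{\alpha/s}\le z_{\zeta/4}\le2z_\zeta$.

Take every $f_k(t)=A(|t-\frac12|-\frac14)$, with $A$ so large that $\rho_z(a;f_k)=(3a^2/(2A^2))^{1/3}$ for $a\le z_{\alpha/s}\varepsilon$. Then $\Gamma_2/\Gamma_1=(z_{\alpha/s}/z_\alpha)^{4/3}$, and (6.2) gives $\mathbb E_{\mathbf f}\operatorname{diag}(CI)^2\ge0.15\cdot2^{-4/3}\Gamma_2\ge\Gamma_2/20$. ∎

### 6.4. Proof of Theorem 3.3

**Lemma 6.3** (One Random Radius). *Let $\mathrm dX=f\,\mathrm dt+\eta\,\mathrm dW$ on $[0,N]$, with $f$ convex and $(b,\kappa)$-steep at a minimizer $z$. Let $\lambda\ge1/2$ and $r=(\lambda\eta/\kappa)^{2/3}$. There is a random variable $H\geq0$ with $\mathbb EH^3\le C$ such that, with $Q=2b+rH$,*

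$$S(z+\theta h,h)>\lambda\qquad\text{for all }|h|\ge Q\text{ and }0\le\theta\le6$$

*for which the contrast is defined.*

*Proof.* Extend $W$ to the real line, and put

$$B(t)=\frac{W(z+rt)-W(z)}{\sqrt r},\qquad G=\sup_{t\in\mathbb R}\frac{|B(t)|}{1\vee|t|},\qquad H=4+120G.$$

Here $B$ is a two-sided standard Brownian motion. By time inversion, $G$ is the maximum of four variables, each distributed as $\sup_{[0,1]}|B|$. So $\mathbb EH^3\le C$.

Let $|h|\ge Q$ and $v=|h|/r\ge H$. Since $|h|\ge2b$, every $t$ in the first block satisfies

$$f(t+h)-f(t)\ge f(t+h)-f(t+h/2)\ge\kappa|h|/2.$$

The drift therefore contributes at least $\kappa h^2/(2\eta\sqrt{2|h|})\ge\lambda v^{3/2}/3$ to the contrast.

The three points at which $X$ is evaluated lie within $6|h|$, $7|h|$ and $8|h|$ of $z$. So the noise contributes at most $(6+2\cdot7+8)G\sqrt{v/2}\le20G\sqrt v$ in absolute value. Thus

$$S(z+\theta h,h)\ge\sqrt v\,(\lambda v/3-20G)\ge4\lambda/3.\qquad∎$$

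Apply the lemma to $X$, $X'$ and $X''$, and let $Q$ be the largest of the three radii. The noise levels are at most $\sqrt3\eta$, so we still have $Q=2b+rH$ for some $H$ with $\mathbb EH^3\le C$. We claim that each construction satisfies

$$|\hat Z-z|\le6Q,\qquad CI\subset[z-20Q,\,z+20Q],\qquad P(z\notin CI)\le\Phi(-\lambda).\tag{6.3}$$

The two verifications are independent of each other, and the coverage arguments work for every $\lambda$.

**Pairwise comparison.** If $h=(y-x)/4$ has $|h|\ge Q\vee|x-z|$, then $x+h=z+\theta h$ with $\theta\in[0,2]$, and so $T(x,y)>\lambda$. Hence $K_0(x)$, $K'_0(x)$ and $K''_\lambda(x)$ lie within $4(Q\vee|x-z|)$ of $x$, for all $x$ at once.

Letting rational $x$ tend to $z$ shows that $\hat Z$ and $\hat Z'$ are within $4Q$ of $z$. Taking $x=\hat Z'$ then places $CI$ within $20Q$ of $z$.

For coverage, condition on $X'$ and suppose $\hat Z'\ne z$. Since $f$ does not increase along the segment from $\hat Z'$ to $z$, the variable $T''(\hat Z',z)$ is normal with variance one and nonpositive mean. It exceeds $\lambda$ with probability at most $\Phi(-\lambda)$.

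**Localization and stopping.** Let $i_j^*$ index nested blocks containing $z$. Let $J$ be the last level with $m_J\ge Q$, or $0$ if there is none. In both cases $m_J<2Q$.

We show by induction that $|\hat i_j-i_j^*|\le1$ for $j\le J$. Given this at level $j-1$, the candidates at level $j$ are consecutive, all lie within $4$ of $i_j^*$, and one lies within $1$. By Lemma 6.3 the block integrals increase from $i_j^*+1$ to $i_j^*+4$, and from $i_j^*-1$ to $i_j^*-4$. So the selected candidate is within $1$ of $i_j^*$.

At these levels the contrasts in (3.1) have $\theta\in[3,6]$, and hence $\hat j>J$. The selected midpoint at level $J$ is within $\frac32m_J$ of $z$, and it moves by at most $\frac32m_j$ at each later level $j$. It therefore stays within $3m_J\le6Q$ of $z$. The interval lies within $(3+\frac{13}2)m_J\le19Q$ of $z$.

Coverage follows as in [C]. Let $j^\circ$ be the first level with $|\hat i_j-i_j^*|\ge7$, which depends only on $X'$. If $z\notin CI$, then $j^\circ<\hat j$. At level $j^\circ$, one contrast in (3.1) has both blocks between the selected block and $z$, so its mean given $X'$ is nonpositive. The rule passes this level with probability at most $\Phi(-\lambda)$. This proves (6.3).

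**Conclusion.** On axis $k$, use Lemma 6.1 with $a=\varepsilon$ for estimation and $a=z_{\alpha/s}\varepsilon$ for inference. Note that $z_{\alpha/s}\ge z_{0.3}>1/2$. With $b=\rho_z(a;f_k)$ and $\kappa=a/\sqrt{2b^3}$, both cases give

$$r=(\sqrt2\lambda\varepsilon/a)^{2/3}\,b\le2b,\qquad\text{so}\qquad\mathbb EQ^2\le C\rho_z(a;f_k)^2.$$

Square the first two bounds in (6.3) and sum over $k$. Coverage follows from the union bound. ∎

### 6.5. Proof of Theorem 4.1

Fix an axis and use the units of Section 4.2. Put $z=nZ(f_k)$ and $d_j=F(j+1)-F(j)$. The argument is symmetric under reflection, so suppose $z\in[i,i+1]$ with $d_i\ge0$. Then $i$ minimizes $\bar F$.

**Coverage.** By (6.3), $i\in K$ except with probability $\alpha/(5s)$. Write $z=i+t$. Convexity gives $d_{i-1}\le0\le d_{i+1}$ and

$$F(i)+td_{i-1}\le F(z)\le F(i+1),\qquad F(i+1)-(1-t)d_{i+1}\le F(z)\le F(i),$$

whenever the increments involved exist. So at $(i,t)$, each statistic in (4.1) has nonpositive mean and variance at most $6\tau^2$. Each inequality fails with probability at most $\alpha/(5s)$, and the union bound proves coverage.

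**The identified set.** Let $I$ be the closure of the set of minimizers of convex functions that have a unique minimizer and agree with $F$ on the grid. Let $D=\max_{y\in I}|y-z|$ and $\Delta=\operatorname{diam}I$. Components can be replaced separately, so the sums of $D^2$ and $\Delta^2$ over the axes are at most $n^2\mathfrak D$ and $n^2\mathfrak D^*$.

Put $p=1-d_i/d_{i+1}$, with $p=1$ if $i=n-1$. Put $q=1-d_{i-1}/d_{i-2}$, with $q=i$ if $i\le1$. Then

$$[i,i+p]\subset I,\qquad\text{and}\qquad[i-q,i]\subset I\ \text{ if }d_i>0.\tag{6.4}$$

Indeed, for $y$ interior to either interval, add to $\bar F$ a knot at $y$ with value slightly below $F(i)$. The resulting piecewise linear function is convex with unique minimizer $y$. If $d_i>0$, then $\bar F$ itself shows that $i\in I$, which covers degenerate intervals.

**One random variable controls the noise.** Let $\nu=1$ for estimation and $\nu=z_{\alpha/s}$ for inference. In both cases $\nu\ge1/2$ and $\lambda\le C\nu$, since $z_{\zeta/5}/z_\zeta$ is bounded on $(0,0.3]$. Set $w=3\tau\lambda$ in both cases, and put

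$$\varrho=n\rho_z(\nu\varepsilon_n;f_k),\qquad\kappa=\frac{\nu\tau}{2\varrho^{3/2}}.$$

Then $n^2\varphi(\nu\varepsilon_n;f_k)^2=\varrho^2\wedge\varrho^3$. By Lemma 6.1, $F$ is $(\varrho,\kappa)$-steep at $z$, so $\bar F$ is $(\varrho+2,\kappa)$-steep at $i$. Hence (6.3) holds for $\tilde Z$ and $K$, centered at $i$, with $Q\le4+\varrho(2+CH)$. Let

$$\delta=w\vee\max_{|j-i|\le103}|\hat d_j-d_j|,\qquad e=\frac{6\delta}\kappa,\qquad V=2+CH+\frac{12\delta}{\nu\tau}.$$

Then $\mathbb EV^3\le C$, $Q\le4+\varrho V$ and $e\le\varrho^{3/2}V$.

**The event $\varrho V>1$.** By (6.3), the error and the length are at most $C\varrho V$. On this event $(\varrho V)^2\le(\varrho^2\wedge\varrho^3)V^3$.

**The event $\varrho V\le1$.** Here $Q\le5$, $\varrho\le1/2$ and $e\le1$, so $\delta\le\kappa/6$. The estimator's window contains $i$, and both procedures use only increments with $|j-i|\le103$. Steepness gives $d_j\ge\kappa/2$ for $j>i$ and $d_j\le-\kappa/2$ for $j<i$. Therefore, among the increments used,

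$$\hat d_j>w\ \ (j>i),\qquad\hat d_j<-w\ \ (j<i),\qquad\hat d_i\le w\ \Rightarrow\ d_i\le2\delta\ \Rightarrow\ p\ge1-e.\tag{6.5}$$

The estimator is thus $i$ or $i+1$, and it is $i+1$ only if $p\ge1-e$. By (6.4), its squared error is at most $(D+e)^2\le2D^2+2e^2$.

For the interval, (6.5) and the first two tests in (4.1) exclude every pair with $|j-i|\ge2$. If $d_i=0$, then $p=1$ and the length is at most $3\le3\Delta$. If $d_i>0$, consider a retained pair $(j,t)$.

- If $j=i-1$, the third test gives $td_{i-2}-d_{i-1}\le3\delta$, so $j+t\ge i-q-e$.
- If $j=i$, the fourth test gives $d_i-(1-t)d_{i+1}\le3\delta$, so $j+t\le i+p+e$.
- If $j=i+1$, the first test gives $p\ge1-e$, so $j+t\le i+2\le i+2p+2e$.

When the third or fourth test is omitted, $q=1$ or $p=1$ respectively, and the conclusion is immediate. The length is therefore at most $q+2p+3e\le2\Delta+3e$. Whether or not $d_i=0$, its square is at most $9\Delta^2+18e^2$.

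On this event $e^2\le(\varrho^2\wedge\varrho^3)V^2$. Combine the two events, take expectations, divide by $n^2$ and sum over the axes. ∎

### 6.6. Proof of Proposition 4.1

Work on $[0,5]$, write $u=|t-5/2|$, and let

$$F(t)=A\max\{u,\ 10u-13.5\},\qquad F_0(t)=A\max\{\tfrac12,\ 10u-13.5\}.$$

Since $F(2)=F(3)$, a convex function with the same grid values and a unique minimizer has that minimizer in $[2,3]$. So $n^2\mathfrak D\le1/4$ at $F$.

The function $F_0$ agrees with $F$ on the grid and is constant on $[1.1,3.9]$. For small $\delta>0$, the functions $F_0(t)\pm\delta t$ have unique minimizers $1.1$ and $3.9$. As $\delta\to0$, their laws tend in total variation to the law under $F$. Hence, under $F$, any valid interval contains both points with probability at least $1-2\alpha\ge0.4$. In the original units,

$$n^2\,\mathbb E|CI|^2\ge0.4\cdot2.8^2>3,\qquad\text{whereas}\qquad9n^2\mathfrak D\le9/4.$$

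Finally, $\Psi_2\to0$ as $A\to\infty$. ∎

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'I.H.P. Probabilités et Statistiques*, 42(3):273–325.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric regression and white noise. *The Annals of Statistics*, 24(6):2384–2398.

Cai, T. T., Chen, R., and Zhu, Y. (2024). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. *The Annals of Statistics*, 52(1):392–411.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statistica Sinica*, 25:423–456.

Carpentier, A., Rouyer, C., Tsybakov, A., and Akhavan, A. (2026). Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. arXiv:2607.12938.

[C] Chen, R. Optimal estimation and inference for minimizer and minimum of multivariate additive convex function. Manuscript submitted to *The Annals of Statistics*.

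Deng, H., Han, Q., and Sen, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.

Kim, I. and Ramdas, A. (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics*, 18(1):191–219.

Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

Wasserman, L., Ramdas, A., and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences*, 117(29):16880–16890.
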